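# Price of Provenance: Sharp Computational Thresholds for Sparse Recovery using Mixed-Quality Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse binary signal in dimension $p$ is observed through Gaussian measurements. Most of the labels, $n_2$ of them, have a large noise variance $\sigma_2^2$. The other $n_1$ are accurate to inverse-polynomial precision. We determine what a decoder loses by not knowing which labels are which.

With unlimited computation it loses nothing. For $n_1$ polynomially smaller than $s$, the threshold for exact recovery is
$$n_2=2\sigma_2^2\Big(\sqrt{\log(p/n_1)}+\sqrt{\log(s/n_1)}\Big)^2$$
with or without this knowledge, and an informed decoder reaches it in polynomial time.

An efficient agnostic decoder loses the whole benefit of the accurate labels. Under the standard Learning With Errors (LWE) assumption, and for $n_1\le n_2^{1/4}$, its threshold is
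$$n_2=2\sigma_2^2\big(\sqrt{\log p}+\sqrt{\log s}\big)^2,$$
as if those labels were absent. Below this threshold, no efficient decoder reduces the number of errors of plain correlation thresholding by any constant factor. The exponent $1/4$ is optimal. Thus the worst-case hardness of lattice problems fixes a computational threshold, including its constant, in a model with i.i.d. Gaussian design and Gaussian noise.

## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Sparse recovery

In sparse recovery one observes a Gaussian matrix $X\in\mathbb R^{n\times p}$ and labels $Y=X\beta^\star+Z$, and seeks the support of $\beta^\star$. At high signal-to-noise ratio, the information-theoretic threshold (Reeves et al., 2019) lies below the threshold of the Lasso (Wainwright, 2009). The region between them is believed to be largely intractable. The evidence includes the overlap gap property (Gamarnik & Zadik, 2022) and low-degree bounds (Bandeira et al., 2022), which concern restricted classes of algorithms.

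Reductions apply to all efficient algorithms. Kelner et al. (2024) and Buhai et al. (2024) reduce negative-spike sparse PCA to regression with correlated designs. Gupte et al. (2024) start from worst-case lattice problems. In their hard instances, either the design is ill-conditioned or the signal is not identifiable.

When the noise variance $\sigma^2$ is much larger than $s$, there is no gap. Thresholding $X^TY$ is then optimal, and exact recovery occurs at $n=2\sigma^2(\sqrt{\log p}+\sqrt{\log s})^2$. This phase diagram was developed by Genovese et al. (2012), Ji & Jin (2012) and Butucea et al. (2018).

#### 1.1.2 Mixed-quality data

Chaabouni & Gamarnik (2026) study recovery from a few high-quality samples and many low-quality ones. They call a decoder *informed* if it knows the quality of each sample, and *agnostic* otherwise. They give sufficient conditions for approximate recovery in both settings, and show that the agnostic Lasso sees the noise only through its average variance. This suggests that algorithms benefit much less from quality than unrestricted decoders do. Their results leave open whether this is a property of the Lasso or of all efficient algorithms. They also leave open algorithmic recovery in the informed setting.

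Hidden accurate observations have also been studied without sparsity. In mean estimation, about $n^{1/4}$ of them are needed (Liang & Yuan, 2020; Compton & Valiant, 2024). For regression, Diakonikolas et al. (2025) prove a statistical query (SQ) lower bound when the other labels have a specially chosen noise law.

The closest work is by Compton & Schramm (2026), who hide exact labels among Gaussian ones in dimension $d$. They give an efficient algorithm when the number of exact labels is much larger than $d^{3/4}n^{1/4}$. They conjecture hardness below that level and support the conjecture with an SQ bound.

### 1.2 Our work

We work in the "low $\mathrm{SNR}_2$, high $\mathrm{SNR}_1$" regime of Chaabouni & Gamarnik, with all parameters polynomial in $p$. On their own, the low-quality samples leave a certain number $M$ of coordinates wrong. We ask when the high-quality samples can repair them. In this overview we ignore factors $p^{o(1)}$.

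#### 1.2.1 Sampling complexity of sparse recovery

An informed decoder repairs all the errors if $M<n_1$, and gains nothing if $M>n_1$. The same holds for an agnostic decoder once the high-quality noise level satisfies $\sigma_1\le n_1/\sigma_2$ (Theorem 1). Provenance then has no effect on the statistical threshold.

#### 1.2.2 Algorithmic recovery

An informed decoder achieves this in polynomial time (Theorem 3). Our main result, Theorem 2, shows that an agnostic one cannot. Under LWE, if
$$M>\max\{1,\ n_1^2/\sigma_2\},$$
then every efficient agnostic decoder makes at least $(1-o(1))M$ errors. This holds at every polynomial level of accuracy of the high-quality labels. For $n_1\le n_2^{1/4}$ it covers the entire range in which the low-quality data are insufficient for exact recovery.

### 1.3 Contributions, Outline and Notations

1. We find the sharp threshold for exact recovery by unrestricted decoders, for every level of provenance from informed to agnostic. We also find it for efficient informed decoders.
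2. Under LWE, we find the sharp threshold and the exact asymptotic number of errors for efficient agnostic decoders when $n_1\le n_2^{1/4}$.
3. We show that this threshold drops as soon as $n_1\ge n_2^{1/4+\varepsilon}$.

Section 2 sets up the model. Sections 3 and 4 treat unrestricted and efficient decoders, and Section 5 concludes. Full proofs are in the appendices.

Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. Logarithms are natural and $u_+=\max\{u,0\}$. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$, $\bar\Phi$ for the standard Gaussian tail, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

## 2 Preliminaries

The signal $\beta^\star\in\{0,1\}^p$ has i.i.d. Bernoulli$(s/p)$ entries. The design $X$ has $n=n_1+n_2$ independent rows $x_i\sim\mathcal N(0,I_p)$. Let $\mathcal H\subseteq\mathcal L\subseteq[n]$ be uniformly random nested sets of sizes $n_1$ and $N$. The labels are
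$$Y_i=\langle x_i,\beta^\star\rangle+\sigma_{(i)}W_i,\qquad \sigma_{(i)}=\begin{cases}\sigma_1,&i\in\mathcal H,\\ \sigma_2,&i\notin\mathcal H,\end{cases}$$
where $W\sim\mathcal N(0,I_n)$. The objects $\beta^\star$, $X$, $(\mathcal H,\mathcal L)$ and $W$ are independent.

A decoder knows the parameters and sees $(X,Y,\mathcal L)$. The *shortlist* $\mathcal L$ represents what it knows about provenance. The **informed** setting is $N=n_1$, and the **agnostic** setting is $N=n$. We write $\operatorname{err}(\hat\beta)$ for the Hamming distance from the output $\hat\beta\in\{0,1\}^p$ to $\beta^\star$.

Throughout, we assume
$$s=p^{\theta+o(1)},\qquad \sigma_2^2=p^{\nu+o(1)},\qquad n_2=(2r+o(1))\,\sigma_2^2\log p,$$
$$n_1=p^{a+o(1)},\qquad N=p^{b+o(1)},\qquad \sigma_1=p^{-c+o(1)}\le1,$$
for constants $0<\theta<\min\{1,\nu\}$, $0<a<\nu$, $a\le b\le\nu$, $c\ge0$ and $r>0$. The shortlist enters our results through
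$$\kappa=2a+\nu/2-b,\qquad\text{so that}\qquad n_1^2\sigma_2/N=p^{\kappa+o(1)}.$$

**The low-quality baseline.** For $\mu>0$, let
$$t(\mu)=\frac\mu2+\frac1\mu\log\frac{p-s}{s},\qquad M(\mu)=(p-s)\,\bar\Phi(t(\mu))+s\,\bar\Phi(\mu-t(\mu)).$$
Then $M(\mu)/p$ is the least error probability in guessing $\beta_j^\star$ from $\mu\beta_j^\star+\mathcal N(0,1)$. Set
$$M=M(\sqrt{n_2}/\sigma_2),\qquad g(r)=\theta-\frac{(r-1+\theta)_+^2}{4r}.$$
The function $g$ equals $\theta$ up to $r=1-\theta$ and then strictly decreases. For $0\le\lambda<\theta$, the equation $g(r)=\lambda$ has the solution
$$R(\lambda)=\big(\sqrt{1-\lambda}+\sqrt{\theta-\lambda}\big)^2.$$
We put $R(\lambda)=0$ for $\lambda>\theta$.

The *correlation decoder* on a set of $k$ rows computes $\xi=X^TY/\|Y\|_2$ from those rows. It outputs $\mathbf 1\{\xi_j>t(\sqrt k/\sigma_2)\}$ in coordinate $j$. We denote its output on all $n$ rows by $\hat\beta_0$. The next lemma is a version of the known results recalled in Section 1.1.1.

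**Lemma 2.1 (Baseline).** *Take $k=(1+o(1))n_2$ rows, at most $n_1$ of them of high quality, and let $\mu=\sqrt k/\sigma_2$.*

1. *We have $M(\mu)=p^{g(r)+o(1)}$. If $\mu'/\mu=1+O(p^{-\varepsilon})$ for some $\varepsilon>0$, then $M(\mu')/M(\mu)\to1$.*
2. *The correlation decoder on these rows has $\mathbb E\operatorname{err}=(1+o(1))M(\mu)$. If $g(r)>0$, then $\operatorname{err}/M(\mu)\to1$ in probability.*

We say that the high-quality data are **useless** to a decoder $\hat\beta$ if
$$\mathbb P\big(\operatorname{err}(\hat\beta)\le(1-\delta)M\big)\to0\qquad\text{for every fixed }\delta>0.$$
Such a decoder fails at exact recovery. It also does no better than the correlation decoder would on the low-quality data alone. All our lower bounds use the following lemma.

**Lemma 2.2 (Little information repairs few errors).** *Let $g(r)>0$. Let $V$ be a sample of at most $n_2$ low-quality rows with their labels. Let $U$ be any random variable with $I(\beta^\star;U\mid V)=o(M)$. If $\hat\beta$ and $\hat\beta'$ are computed from $(U,V)$ and independent randomness, then*
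$$\mathbb E\min\{\operatorname{err}(\hat\beta),\operatorname{err}(\hat\beta')\}\ge(1-o(1))M.$$

Both lemmas are proved in Appendix A.

## 3 Sampling complexity of sparse recovery

**Theorem 1 (Information-theoretic threshold).** *Let $\lambda_{\rm INF}=\min\{a,(\kappa+c)_+\}$.*

1. *If $g(r)<\lambda_{\rm INF}$, some decoder outputs $\beta^\star$ w.h.p.*
2. *If $g(r)>\lambda_{\rm INF}$, the high-quality data are useless to every decoder.*

*Proof Sketch.* For part 1, we search a Hamming ball around the correlation estimate. We select the vector that fits the most held-out labels to within $\sigma_1$. For part 2, we bound the information in a small block of rows containing $\mathcal H$ and apply Lemma 2.2. See Appendix B. ∎

The theorem has two consequences.

- **The trade-off is not linear.** In the informed setting $\kappa=a+\nu/2$, so $\lambda_{\rm INF}=a$. For $a<\theta$, the high-quality samples replace about $2(R(0)-R(a))\sigma_2^2\log p$ low-quality ones. This is a constant fraction of the data set, and it depends on $n_1$ only through $\log n_1$.
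- **Accuracy substitutes for provenance.** In the agnostic setting $\kappa=2a-\nu/2$. Hence $\lambda_{\rm INF}=a$ as soon as $c\ge\nu/2-a$.

## 4 Algorithmic recovery

A decoder is *efficient* if it is a randomized circuit of size $\operatorname{poly}(p)$ that reads the data to polynomially many digits. We use the following standard assumption.

**Assumption (LWE with polynomial modulus).** *Fix any integer $k\ge2$ and any polynomial $m=m(d)$. Let $q$ be the least prime with $q\ge d^k$. Let $C\in\mathbb Z_q^{d\times m}$ and $z\in\mathbb Z_q^d$ be uniform. Let $e\in\mathbb Z^m$ have independent $\mathcal N(0,d^2)$ entries, rounded to integers. Then circuits of size $\operatorname{poly}(d)$ distinguish $(C,\ z^TC+e^T\bmod q)$ from a uniform pair with advantage at most $d^{-\omega(1)}$.*

Regev (2009) derives this assumption from the worst-case quantum hardness of approximating the length of a shortest lattice vector within polynomial factors. Brakerski et al. (2013) give a classical reduction for polynomial moduli.

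**Theorem 2 (Hidden quality is computationally useless).** *Assume LWE, and let $\lambda_{\rm LWE}=\min\{a,\kappa_+\}$. If $g(r)>\lambda_{\rm LWE}$, the high-quality data are useless to every efficient decoder.*

The accuracy exponent $c$ does not appear. In fact $\lambda_{\rm LWE}$ is the value of $\lambda_{\rm INF}$ at $\sigma_1=1$.

*Proof Sketch.* The full proof is in Appendix C and has three steps.

1. *An exact label is a point of a random grid.* Gaussian noise restricted to a grid $\tau\mathbb Z$ has an atom at zero. If $\tau$ is random, the other atoms spread into a density and this one remains. We use this to decompose the noise of the model exactly. Some rows have grid noise of width about $\sigma_2$, and the others have nearly Gaussian noise. Every high-quality row is a grid row, and most grid rows are of low quality.
2. *The design can be made lossy.* We write an LWE matrix into the residues $x_{ij}\bmod\tau_i$. No efficient test notices, even if it knows $\beta^\star$. All the residues $\langle x_i,\beta^\star\rangle\bmod\tau_i$ are now determined, up to a tiny error, by one short hash of $\beta^\star$.
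3. *The hash does not reveal provenance.* Given the hash, all grid labels lie on known grids, whatever their quality. We show that a block containing them carries $o(M)$ information, so Lemma 2.2 applies. ∎

Lossy LWE matrices come from Goldwasser et al. (2010); see also Micciancio & Peikert (2013). The lifting of uniform residues to Gaussians follows Gupte et al. (2022). Discrete Gaussian noise hides exact labels in the SQ construction of Diakonikolas et al. (2025). Averaging over the grid spacing appears in work on Massart noise (Nasser & Tiegel, 2022; Diakonikolas et al., 2022).

A lossy design alone would not prove Theorem 2. Anyone who guessed the hash could then recognize the accurate labels from their residues. Step 1 prevents this without changing the law of the data.

**Theorem 3 (Efficient recovery).** *Let $\lambda_{\rm ALG}=\min\{a,\tfrac23\kappa_+\}$. If $g(r)<\lambda_{\rm ALG}$, a polynomial-time decoder outputs $\beta^\star$ w.h.p.*

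*Proof Sketch.* Starting from the correlation estimate, we correlate each column with the held-out residuals after damping the large ones. One such step corrects every error. The statistic is a smooth version of the residual-balance statistic of Compton & Schramm (2026). See Appendix D. ∎

**Corollary 4 (Price of provenance).** *Let $a\le\nu/4$, $a\ne\theta$ and $c\ge\nu/2-a$. Exact recovery is possible w.h.p. when $r$ exceeds the entry of the table below. Its probability tends to zero when $r$ is below that entry.*

| | Unrestricted decoders | Efficient decoders |
|---|---|---|
| Informed | $R(a)$ | $R(a)$ |
| Agnostic | $R(a)$ | $R(0)=(1+\sqrt\theta)^2$ |

*Only the lower bound in the bottom right entry assumes LWE. Under that assumption, for $r<R(0)$ the optimal number of errors of an efficient agnostic decoder is $(1+o(1))M$, and $\hat\beta_0$ attains it.*

*Proof.* In the informed setting, $\kappa=a+\nu/2>3a/2$, so $\lambda_{\rm INF}=\lambda_{\rm ALG}=a$. In the agnostic setting, $\kappa\le0$ and $\kappa+c\ge a$. Hence $\lambda_{\rm INF}=a$ and $\lambda_{\rm LWE}=\lambda_{\rm ALG}=0$. Apply Theorems 1–3 and Lemma 2.1. ∎

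- **The gap can be total.** Take $\theta=0.2$, $\nu=0.9$, $a=0.22$, $c=1$ and $r<0.8$. An unrestricted agnostic decoder recovers $\beta^\star$ exactly. But $M=(1+o(1))s$, so an efficient one does no better than the zero vector.
- **The exponent $1/4$ is optimal.** If $a>\nu/4$, then $\lambda_{\rm ALG}>0$ in the agnostic setting. Efficient recovery then succeeds strictly below $R(0)$.
- **Partial provenance.** For efficient decoders, a shortlist of size $N\ge n_1^2\sigma_2$ leaves the threshold at $R(0)$. A shortlist of size $N\le\sqrt{n_1}\,\sigma_2$ gives the informed threshold.

**Remark 4.1 (Limitations).**

- For $0<\kappa<3a/2$ we have $\lambda_{\rm ALG}<\lambda_{\rm LWE}$. In that range Theorems 2 and 3 only bracket the efficient threshold.
- The restriction to polynomial accuracy matters. With sufficiently small exponential noise, lattice reduction recovers a binary signal from a single label (Gamarnik & Zadik, 2018).
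- Our agnostic decoders know the numerical parameters. This strengthens the lower bounds. The upper bounds use the parameters only for tuning.

## 5 Conclusion and Future Work

Chaabouni & Gamarnik found that the agnostic Lasso draws no special benefit from high-quality samples. Under LWE, and in the regime of Corollary 4, the same is true of every efficient algorithm. The obstruction is computational, since either exhaustive search or a record of provenance removes it.

The main open question is the range $0<\kappa<3a/2$, where we expect Theorem 3 to be tight. Our reduction needs grids finer than a single entry of the design, and closing the gap appears to require coarser ones. The case in which the low-quality samples also have high signal-to-noise ratio is not addressed here.

## A Proofs of Lemmas 2.1 and 2.2

### A.1 Proof of Lemma 2.1

Since $\mu^2=(2r+o(1))\log p$, we have
$$\frac{t(\mu)}{\sqrt{2\log p}}\to\frac{r+1-\theta}{2\sqrt r},\qquad \frac{\mu-t(\mu)}{\sqrt{2\log p}}\to\frac{r-1+\theta}{2\sqrt r}.$$
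By Gaussian tail asymptotics, the second term of $M(\mu)$ has exponent $g(r)$. The first term has exponent
$$1-\frac{(r+1-\theta)^2}{4r}=\theta-\frac{(r-1+\theta)^2}{4r}\le g(r).$$
Next, $|(\log\bar\Phi)'(u)|\le1+|u|$. So a polynomially small change in an argument of size $O(\sqrt{\log p})$ multiplies $\bar\Phi$ by $1+o(1)$. This proves part 1.

For part 2, fix the qualities of the rows. Let $s'=\|\beta^\star\|_2^2$ and $v_i=s'+\sigma_{(i)}^2$. Given $(\beta^\star,Y)$, the rows are independent Gaussians with means $\beta^\star Y_i/v_i$ and covariances $I_p-\beta^\star\beta^{\star T}/v_i$. Put $B=\sum_iY_i^2/v_i$, which has the law $\chi^2_k$. Then, conditionally,
$$\xi\sim\mathcal N\big(\mu'\beta^\star,\ I_p-\rho\,\beta^\star\beta^{\star T}\big),\qquad \mu'=\frac{B}{\|Y\|_2},\qquad\rho=\frac{B}{\|Y\|_2^2}.$$

Recall that $\theta<\nu$ and $a<\nu$. By binomial and chi-squared concentration, there is $\varepsilon>0$ such that, with probability $1-p^{-\omega(1)}$, the ratios $s'/s$, $B/k$ and $\|Y\|_2^2/(k\sigma_2^2)$ are all $1+O(p^{-\varepsilon})$.

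On this event, $\mu'/\mu=1+O(p^{-\varepsilon})$ and $\rho=O(\sigma_2^{-2})$. The conditional mean of $\operatorname{err}$ is therefore
$$(p-s')\,\bar\Phi(t(\mu))+s'\,\bar\Phi\Big(\frac{\mu'-t(\mu)}{\sqrt{1-\rho}}\Big)=(1+o(1))M(\mu).$$
The complementary event contributes $p^{-\omega(1)}=o(M(\mu))$ to the expectation.

Conditionally, the error indicators off the support are independent of each other and of the rest. Those on the support are pairwise negatively correlated, by Slepian's inequality. So the conditional variance of $\operatorname{err}$ is at most its conditional mean. Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Lemma 2.2

Add to $U$ the independent randomness and one bit that says which of the two estimates is closer to $\beta^\star$. This raises the information by at most $\log2=o(M)$. It therefore suffices to bound $\mathbb E\operatorname{err}(\hat\beta)$ for a single function $\hat\beta$ of $(U,V)$.

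Let $e_0$ be the least error probability in guessing $\beta_j^\star$ from $V$ and all the other coordinates of $\beta^\star$. After subtracting those coordinates, one observes $\beta_j^\star X_j+\sigma_2W$, where $X_j$ is the $j$th column in $V$. Hence
$$pe_0=\mathbb E\,M(\|X_j\|_2/\sigma_2).$$
The function $M(\cdot)$ is nonincreasing, and $\|X_j\|_2^2\le n_2(1+n_2^{-1/3})$ w.h.p. So Lemma 2.1 gives $pe_0\ge(1-o(1))M$.

Let $I_j=I(\beta_j^\star;U\mid V,\beta^\star_{<j})$. By the chain rule, $\sum_jI_j=o(M)$. The number $I_j$ is the KL divergence from the law of $(U,V,\beta^\star_{\le j})$ to the law $Q_j$ that makes $U$ and $\beta_j^\star$ conditionally independent given $(V,\beta^\star_{<j})$.

Let $p_j$ and $q_j$ be the probabilities of $\{\hat\beta_j\ne\beta_j^\star\}$ under these two laws. Under $Q_j$, the estimate $\hat\beta_j$ is a randomized guess based on $(V,\beta^\star_{<j})$, so $q_j\ge e_0$. Data processing and the inequality $\mathrm{KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$ give
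$$\sqrt{e_0}\le\sqrt{q_j}\le\sqrt{p_j}+\sqrt{I_j}.$$
Taking Euclidean norms over $j$, we obtain $\sqrt{pe_0}\le\sqrt{\mathbb E\operatorname{err}(\hat\beta)}+o(\sqrt M)$. ∎

### A.3 A criterion for uselessness

Suppose that $g(r)>0$ and that, in the model of Section 2,
$$\mathbb E\min\{\operatorname{err}(\hat\beta),\operatorname{err}(\hat\beta_0)\}\ge(1-o(1))M.\tag{1}$$
By Lemma 2.1, $\mathbb E\operatorname{err}(\hat\beta_0)=(1+o(1))M$. Subtracting (1) gives
$$\mathbb E\big(\operatorname{err}(\hat\beta_0)-\operatorname{err}(\hat\beta)\big)_+=o(M).$$
Also $\operatorname{err}(\hat\beta_0)/M\to1$ in probability. By Markov's inequality, (1) therefore implies that the high-quality data are useless to $\hat\beta$.

## B Proof of Theorem 1

### B.1 A first estimate

This step is shared with Theorem 3. Let $\lambda_*$ stand for $\lambda_{\rm INF}$ or $\lambda_{\rm ALG}$, and assume $g(r)<\lambda_*$. If $g(r)<0$, then $\hat\beta_0=\beta^\star$ w.h.p. by Lemma 2.1, and we are done. Otherwise choose $\lambda$ with $0\le g(r)<\lambda<\lambda_*$, and let $m=\lceil p^\lambda\rceil$.

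Hold out a random set $J\subseteq\mathcal L$ of size $\lceil N/\log p\rceil$. Let $\tilde\beta$ be the output of the correlation decoder on the other $(1+o(1))n_2$ rows. By Lemma 2.1 and hypergeometric concentration, w.h.p.
$$\operatorname{err}(\tilde\beta)\le m,\qquad |J\cap\mathcal H|\ge\frac{n_1}{2\log p}.\tag{2}$$
We condition on $\beta^\star,\tilde\beta,\mathcal H,J$ satisfying (2). The rows in $J$ remain independent and keep their laws.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If the variables $\xi_i$ are independent and $\sum_i\mathbb E|\xi_i|^k\le k!\,v/2$ for all integers $k\ge2$, then for $u>0$,
$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\ge\sqrt{2vu}+u\Big)\le2e^{-u}.\tag{3}$$

### B.2 Sufficiency

Among the at most $(p+1)^m$ binary vectors $\beta$ within Hamming distance $m$ of $\tilde\beta$, output a maximizer of
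$$K(\beta)=\#\{i\in J:\ |Y_i-\langle x_i,\beta\rangle|\le\sigma_1\}.$$
The $i$th residual has the law $\mathcal N(0,\|\beta-\beta^\star\|_2^2+\sigma_{(i)}^2)$. So each row is most likely to be counted when $\beta=\beta^\star$.

A high-quality row is counted with probability above $0.68$ when $\beta=\beta^\star$. For any other $\beta$, since $\sigma_1\le1$, it is counted with probability at most $\mathbb P(|\mathcal N(0,1)|\le2^{-1/2})<0.53$. Thus
$$\mathbb EK(\beta^\star)-\mathbb EK(\beta)\ge0.07\,n_1/\log p\qquad\text{for all }\beta\ne\beta^\star.$$

Every mean $\mathbb EK(\beta)$ is at most $v=n_1+N\sigma_1/\sigma_2$. Apply (3) with $u=2m\log(p+1)$ and take a union bound. W.h.p., all the counts are within $\sqrt{2vu}+u$ of their means. This is $o(n_1/\log p)$, because $\lambda<a$ and $\lambda<\kappa+c$. Hence $\beta^\star$ is the unique maximizer.

### B.3 Necessity when $g(r)>a$

Let $V$ be the low-quality rows and $U$ the high-quality rows. They are independent given $\beta^\star$, and $\mathbb E\langle x_i,\beta^\star\rangle^2=s$. The Gaussian capacity bound gives
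$$I(\beta^\star;U\mid V)\le I(\beta^\star;U)\le\tfrac{n_1}2\log(1+s/\sigma_1^2)=p^{a+o(1)}=o(M).$$
The input $(X,Y,\mathcal L)$ is obtained by arranging these rows at random. So Lemma 2.2 gives (1).

### B.4 A block containing the high-quality rows

This construction is shared with Theorem 2. Suppose $g(r)>0$, and let $\varepsilon>0$ satisfy $\kappa+\varepsilon<a$. Equivalently, $b-\varepsilon>a+\nu/2$. Put
$$n'=\lceil Np^{-\varepsilon}\rceil,\qquad\alpha=n_1/n'.$$
For large $p$ we have $n_1<n'\le N$.

Generate the data in two parts. The first is a sample $V$ of $n-n'\le n_2$ low-quality rows. The second is a block $T$ of $n'$ rows, in which a uniformly random set of $n_1$ rows has high quality. Arranging all the rows at random, with $T$ inside $\mathcal L$, gives the model of Section 2.

Let $\bar\beta$ be the output of the correlation decoder on $V$. Since $n-n'=n_2(1+O(p^{-\varepsilon/2}))$, Lemma 2.1 gives $\mathbb E\|\beta^\star-\bar\beta\|_2^2=(1+o(1))M$. Since $n'/\sigma_2^2\le p^{-\varepsilon+o(1)}$, it follows that
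$$\frac{n'}{\sigma_2^2}\,\mathbb E\|\beta^\star-\bar\beta\|_2^2=o(M).\tag{4}$$
Finally, $n_1$ is a mode of the law $\mathrm{Bin}(n',\alpha)$, so
$$\mathbb P\big(\mathrm{Bin}(n',\alpha)=n_1\big)\ge\frac1{n'+1}.\tag{5}$$

### B.5 Necessity when $(\kappa+c)_+<g(r)\le a$

Choose $\varepsilon>0$ with $(\kappa+c)_++\varepsilon<g(r)$, and use Section B.4. Let $P$ be the law of the noise vector on $T$, and let $\omega=\alpha\varphi_{\sigma_1}+(1-\alpha)\varphi_{\sigma_2}$.

By (5), the density of $P$ is at most $(n'+1)\,\omega^{\otimes n'}$. Since $\varphi_{\sigma_1}/\varphi_{\sigma_2}\le\sigma_2/\sigma_1$, we have $\chi^2(\omega\|\varphi_{\sigma_2})\le\alpha^2\sigma_2/\sigma_1$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ now gives
$$\mathrm{KL}\big(P\,\|\,\varphi_{\sigma_2}^{\otimes n'}\big)\le2\log(n'+1)+\frac{n_1^2\sigma_2}{n'\sigma_1}\le p^{(\kappa+c)_++\varepsilon+o(1)}=o(M).$$

Let $U=(X_T,Y_T)$. Mutual information is at most the expected divergence to any reference law. We take $\mathcal N(X_T\bar\beta,\sigma_2^2I_{n'})$ as the reference for $Y_T$ given $(V,X_T)$. Since $P$ is centered,
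$$I(\beta^\star;U\mid V)\le\mathrm{KL}\big(P\,\|\,\varphi_{\sigma_2}^{\otimes n'}\big)+\frac{\mathbb E\|X_T(\beta^\star-\bar\beta)\|_2^2}{2\sigma_2^2}.$$
This is $o(M)$ by (4), so Lemma 2.2 gives (1). ∎

## C Proof of Theorem 2

The case $g(r)>a$ is covered by Section B.3. So assume $\kappa_+<g(r)\le a$, and choose $\varepsilon>0$ with
$$\kappa_++\varepsilon<g(r).\tag{6}$$
We use $n',\alpha,T,V,\bar\beta$ from Section B.4, and set
$$\sigma^2=\sigma_2^2-\sigma_1^2,\qquad\varphi=\varphi_\sigma,\qquad\ell=1/\log p.$$

Poisson summation gives, uniformly over $0<h\le\ell$, $v\ge1$ and $u\in\mathbb R$,
$$h\sum_{k\in\mathbb Z}\varphi_v(u+kh)=1+2\sum_{k\ge1}e^{-2\pi^2k^2v^2/h^2}\cos\frac{2\pi ku}h=1+O(\eta),\tag{7}$$
where $\eta=e^{-\log^2p}=p^{-\omega(1)}$.

### C.1 Decomposing the noise into random grids

**Lemma C.1.** *For large $p$ there is a random pair $(\tau,\zeta)\in[0,\ell]\times\mathbb R$ with the following properties.*

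1. *The law of $\zeta$ is $\alpha\delta_0+(1-\alpha)\mathcal N(0,\sigma^2)$.*
2. *Given $\tau=h>0$, the variable $\zeta$ lies in $h\mathbb Z$, with probabilities proportional to $\varphi$.*
3. *Given $\tau=0$, it has an even density $\psi$ with $\chi^2(\psi\|\varphi)\le161\,\alpha^2\sigma/\ell$.*

*Proof.* Let $w=2\alpha/(\ell\varphi(0))$. Then $w=p^{a+\nu/2-b+\varepsilon+o(1)}\to0$, so we may assume $\alpha+2w\le1/2$. Define
$$\mathbb P(\tau\in dh,\ \zeta=kh)=\frac w\ell\,h\,\varphi(kh)\,dh,\qquad0<h\le\ell,\quad k\in\mathbb Z.$$
This gives property 2. The term $k=0$ has total mass $w\ell\varphi(0)/2=\alpha$.

In the terms $k\ne0$, substitute $z=kh$. Together they contribute the density $w\,G(z)\varphi(z)$ to the law of $\zeta$, where
$$G(z)=\frac{|z|}{\ell}\sum_{k\ge|z|/\ell}\frac1{k^2}\qquad(z\neq0).$$
Let $j=\lceil|z|/\ell\rceil$. The sum lies between $1/j$ and $1/j+1/j^2$, so $|G(z)-1|\le1/j$. Hence $0\le G\le2$ and
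$$\int(G-1)^2\,dz\le2\ell\sum_{j\ge1}j^{-2}\le4\ell.$$

Complete the definition by setting
$$\mathbb P(\tau=0,\ \zeta\in dz)=\big(1-\alpha-wG(z)\big)\varphi(z)\,dz.$$
The factor in parentheses is at least $1/2$. The three contributions add up to the law in property 1. Finally,
$$\chi^2(\psi\|\varphi)=\frac{w^2\operatorname{Var}_\varphi(G)}{\mathbb P(\tau=0)^2}\le4w^2\cdot4\ell\varphi(0)=\frac{64\sqrt{2\pi}\,\alpha^2\sigma}{\ell}.\qquad∎$$

### C.2 The reduction

Let $d=\lceil p^\varepsilon\rceil$. Choose the constant exponent in the LWE assumption large enough that $q\ge p^{10}n'/\sigma_1$ for large $p$. Then $q$ is polynomial in $p$, and $p$ and $n$ are polynomial in $d$.

Fix an efficient decoder $\hat\beta$. Given a matrix $A\in\mathbb Z_q^{T\times p}$, run the following experiment.

1. Draw $\beta^\star$ and $V$ as in the model.
2. Let $P_0$ be the law of i.i.d. pairs $(\tau_i,\zeta_i)_{i\in T}$ from Lemma C.1. Let $\mathcal E$ be the event that exactly $n_1$ of the $\zeta_i$ vanish. Draw $(\tau,\zeta)$ from $P_0(\cdot\mid\mathcal E)$.
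3. If $\tau_i=0$, draw $x_i\sim\mathcal N(0,I_p)$. Otherwise, independently for each $j$, draw $\rho_{ij}$ uniformly from $[0,1)$. Then draw $x_{ij}$ from the set
$$\tau_i\Big(\frac{A_{ij}+\rho_{ij}}q+\mathbb Z\Big)$$
with probabilities proportional to $\varphi_1$.
4. Set $Y_i=\langle x_i,\beta^\star\rangle+\zeta_i+\sigma_1W_i$ for $i\in T$, with fresh standard Gaussians $W_i$.
5. Arrange the rows as in Section B.4, and compute $D=\min\{\operatorname{err}(\hat\beta),\operatorname{err}(\hat\beta_0)\}\in[0,p]$.

**Uniform $A$.** In this case $(A_{ij}+\rho_{ij})/q$ is uniform modulo $1$. Given $(\tau,\zeta)$, the entries of a row with $\tau_i>0$ are independent, with density
$$\frac{\varphi_1(x)}{\tau_i\sum_k\varphi_1(x+k\tau_i)}=(1+O(\eta))\,\varphi_1(x)$$
by (7). So, up to total variation $O(n'p\eta)$, the matrix $X_T$ is standard Gaussian and independent of $(\tau,\zeta)$.

The zeros of $\zeta$ form a uniform $n_1$-subset of $T$, and its other entries are i.i.d. $\mathcal N(0,\sigma^2)$. Adding $\sigma_1W$ gives the variances $\sigma_1^2$ and $\sigma_2^2$. Thus $\mathbb E_{\rm unif}D$ equals the left side of (1), up to $o(1)$.

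**LWE matrix $A$.** Now let $A=SC+E\bmod q$. Here $S\in\mathbb Z_q^{T\times d}$ and $C\in\mathbb Z_q^{d\times p}$ are uniform, and $E$ has independent rounded $\mathcal N(0,d^2)$ entries. Replace the rows of $A$ by uniform rows one at a time. By the assumption, polynomial-size circuits distinguish $A$ from a uniform matrix with advantage at most $n'd^{-\omega(1)}=p^{-\omega(1)}$.

Consider the test that runs the experiment and accepts with probability $D/p$. It can be implemented by such a circuit. Indeed, for each $(i,j)$ and each of the $q$ possible values of $A_{ij}$, we can draw the resulting $x_{ij}$ in advance, along with all the other randomness. By averaging, these draws can be fixed in the circuit without lowering its advantage. What remains is table lookup, addition and running the two decoders. Polynomially many digits make the effect of rounding negligible. Consequently,
$$|\mathbb E_{\rm unif}D-\mathbb E_{\rm LWE}D|=o(1).\tag{8}$$

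It remains to prove $\mathbb E_{\rm LWE}D\ge(1-o(1))M$. This part is purely information-theoretic.

### C.3 Removing the LWE error

Write $S_i,E_i,\rho_i$ for the $i$th rows. Let $z=C\beta^\star\bmod q$ be the hash of the signal. Put $\delta_i=\tau_i\langle E_i+\rho_i,\beta^\star\rangle/q$ if $\tau_i>0$, and $\delta_i=0$ otherwise. Define
$$v_i=\langle x_i,\beta^\star\rangle-\delta_i,\qquad Y_i^\circ=v_i+\zeta_i.$$
Because $\beta^\star$ has integer entries, whenever $\tau_i>0$ both $v_i$ and $Y_i^\circ$ belong to the grid
$$\Lambda_i=\tau_i\big(\langle S_i,z\rangle/q+\mathbb Z\big).$$
This grid depends on $\beta^\star$ only through $z$.

We have $\mathbb E\delta_i^2\le p^2(d+2)^2/q^2$, so $\mathbb E\|\delta\|_2/\sigma_1=O(p^{-8})$ by the choice of $q$. The labels are $Y_T=Y^\circ+\delta+\sigma_1W$. Replacing them by $Y^\circ+\sigma_1W$ changes the law of the experiment by $O(p^{-8})$ in total variation, and so changes $\mathbb ED$ by $o(1)$. We make this replacement.

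Let $F=(S,C,E,\rho,\tau,X_T)$, which is independent of $(\beta^\star,V)$. Let $U=(F,z,Y^\circ)$. The input of the decoders is now a function of $(U,V)$ and independent randomness. Since $z$ takes at most $q^d$ values,
$$I(\beta^\star;U\mid V)\le d\log q+I(\beta^\star;Y^\circ\mid V,F,z).\tag{9}$$

### C.4 Bounding the information

For $u\in\mathbb R^T$, define a product law $Q_u$ as follows. If $\tau_i=0$, its $i$th factor is $\mathcal N(u_i,\sigma^2)$. If $\tau_i>0$, its $i$th factor is supported on $\Lambda_i$, with probabilities proportional to $\varphi(\cdot-u_i)$.

Let $\bar v=X_T\bar\beta$. The law $Q_{\bar v}$ depends only on $(V,F,z)$, so it is a valid reference law. Let $P$ be the law of $Y^\circ$ given $(\beta^\star,V,F)$. Then
$$I(\beta^\star;Y^\circ\mid V,F,z)\le\mathbb E\log\frac{dP}{dQ_v}(Y^\circ)+\mathbb E\log\frac{dQ_v}{dQ_{\bar v}}(Y^\circ).\tag{10}$$
Given $(\beta^\star,V,F)$, the vector $v$ is fixed and $\zeta$ has the law $P_0(\cdot\mid\tau,\mathcal E)$.

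**First term.** Under $Q_v$, the coordinates $Y_i^\circ-v_i$ with $\tau_i>0$ have exactly the grid laws of Lemma C.1, because $v_i\in\Lambda_i$. The other coordinates have density $\varphi$. Therefore, on $\mathcal E$,
$$\frac{dP}{dQ_v}(Y^\circ)=\frac1{P_0(\mathcal E\mid\tau)}\prod_{i:\tau_i=0}\frac{\psi(\zeta_i)}{\varphi(\zeta_i)}.$$
The coordinates with $\tau_i=0$ are almost surely nonzero, so conditioning on $\mathcal E$ leaves them i.i.d. with density $\psi$. They contribute at most $n'\,\mathrm{KL}(\psi\|\varphi)\le n'\chi^2(\psi\|\varphi)$.

For the remaining factor, Jensen's inequality and (5) give
$$\mathbb E\log\frac1{P_0(\mathcal E\mid\tau)}\le\log\mathbb E_{P_0}\Big[\frac1{P_0(\mathcal E\mid\tau)}\,\Big|\,\mathcal E\Big]\le\log\frac1{P_0(\mathcal E)}\le\log(n'+1).$$
By Lemma C.1 and (6), the first term of (10) is thus at most
$$\frac{161\,n_1^2\sigma}{n'\ell}+\log(n'+1)\le p^{\kappa_++\varepsilon+o(1)}=o(M).$$

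**Second term.** By (7), the normalizing constants of the $i$th factors of $Q_v$ and $Q_{\bar v}$ have ratio $1+O(\eta)$. Hence
$$\log\frac{dQ_v}{dQ_{\bar v}}(Y^\circ)=\sum_{i\in T}\frac{(\zeta_i+v_i-\bar v_i)^2-\zeta_i^2}{2\sigma^2}+O(n'\eta).$$
The conditional law of $\zeta$ is invariant under $\zeta\mapsto-\zeta$, so the cross terms have mean zero. The second term of (10) therefore equals $\mathbb E\|v-\bar v\|_2^2/(2\sigma^2)+o(1)$.

Given $(\tau,A,\rho)$, the entries of $x_i$ are independent. Completing the square and applying (7), each entry satisfies $\mathbb Ee^{ux_{ij}}=(1+O(\eta))e^{u^2/2}$ for all real $u$. So $\mathbb Ee^{\pm\langle x_i,y\rangle}\le2\sqrt e$ for every unit vector $y$. Since $u^2\le e^u+e^{-u}$, this gives $\mathbb E\langle x_i,y\rangle^2\le7$.

The vector $\beta^\star-\bar\beta$ is independent of $F$, and $v-\bar v=X_T(\beta^\star-\bar\beta)-\delta$. Hence
$$\mathbb E\|v-\bar v\|_2^2\le14\,n'\,\mathbb E\|\beta^\star-\bar\beta\|_2^2+2\,\mathbb E\|\delta\|_2^2.$$
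By (4) and $\sigma^2=(1+o(1))\sigma_2^2$, the second term of (10) is $o(M)$.

**Conclusion.** By (6), we also have $d\log q=p^{\varepsilon+o(1)}=o(M)$. So (9) gives $I(\beta^\star;U\mid V)=o(M)$, and Lemma 2.2 gives $\mathbb E_{\rm LWE}D\ge(1-o(1))M$. Together with (8), this proves (1). By Section A.3, the high-quality data are useless to $\hat\beta$. ∎

## D Proof of Theorem 3

Use Section B.1 with $\lambda_*=\lambda_{\rm ALG}$, so that $\lambda<a$ and $\lambda<2\kappa/3$. Let $\Delta=\beta^\star-\tilde\beta\in\{-1,0,1\}^p$ and $f(u)=ue^{-u^2/2}$. Compute
$$\Gamma_j=\sum_{i\in J}x_{ij}\,f\Big(\frac{Y_i-\langle x_i,\tilde\beta\rangle}{\sqrt m}\Big),\qquad\gamma=\frac{n_1}{24\sqrt m\,\log p}.$$
The decoder flips the coordinate $\tilde\beta_j$ exactly when $|\Gamma_j|>\gamma$. It runs in polynomial time.

**Means.** The $i$th residual is a centered Gaussian with variance $v_i=\|\Delta\|_2^2+\sigma_{(i)}^2$. Its covariance with $x_{ij}$ is $\Delta_j$. A direct computation gives $\mathbb Ef'(\mathcal N(0,u))=(1+u)^{-3/2}$. So, by Gaussian integration by parts,
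$$\mathbb E\Gamma_j=\frac{\Delta_j}{\sqrt m}\sum_{i\in J}(1+v_i/m)^{-3/2}.$$
All the summands are positive, and $v_i\le2m$ on high-quality rows. By (2), $|\mathbb E\Gamma_j|\ge2\gamma$ when $\Delta_j\ne0$. Otherwise $\mathbb E\Gamma_j=0$.

**Fluctuations.** We have $|f|\le1$. On a low-quality row, the density of the residual given $x_i$ is at most $1/(\sqrt{2\pi}\sigma_2)$. Since $\int f^2=\sqrt\pi/2$, the conditional mean of $f^2$ on that row is at most $\sqrt m/\sigma_2$. Also $\mathbb E|x_{ij}|^k\le k!/2$ for all $k\ge2$. So (3) applies with
$$v=n_1+N\sqrt m/\sigma_2.$$

Take $u=2\log p$ in (3) and a union bound over $j$. W.h.p.,
$$\max_j|\Gamma_j-\mathbb E\Gamma_j|\le2\sqrt{v\log p}+2\log p.$$
The right side is $o(\gamma)$, because
$$\frac{mv}{n_1^2}=p^{\lambda-a+o(1)}+p^{3\lambda/2-\kappa+o(1)}$$
is polynomially small. Hence the decoder flips exactly the wrong coordinates of $\tilde\beta$, and outputs $\beta^\star$. ∎
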